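# Quantile Regression Learning with a Coefficient-Based $l^q$-Regularizer: An Elementary Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the learning rate of Sun, Li and Sun for quantile regression with the $\varepsilon$-insensitive pinball loss and an $l^q$-regularizer, $1\le q\le 2$. The only concentration result used is the bounded differences inequality. No variance bound, localization or iteration is needed. The hypotheses and the rate are unchanged, and the confidence factor improves to $\sqrt{\log(3/\delta)}$.

## 1 Introduction

Let $X\subset\mathbb R^n$ be compact, and let $z=\{z_i=(x_i,y_i)\}_{i=1}^m$ be independent draws from a Borel probability measure $\rho$ on $Z=X\times[-1,1]$, with marginal $\rho_X$. Fix $\tau\in(0,1)$. The function to be learned is the conditional quantile $f_{\rho,\tau}:X\to[-1,1]$, whose value at $x$ is a number $u$ with
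$$\rho((-\infty,u]\mid x)\ge\tau,\qquad \rho([u,\infty)\mid x)\ge1-\tau .$$
The pinball loss and its $\varepsilon$-insensitive version are
$$\psi_\tau(u)=\max\{(1-\tau)u,-\tau u\},\qquad \psi_\tau^{(\varepsilon)}(u)=\max\{(1-\tau)(u-\varepsilon),-\tau(u+\varepsilon),0\}.$$
The loss $\psi_\tau$ is 1-Lipschitz, and $\psi_\tau-\varepsilon\le\psi_\tau^{(\varepsilon)}\le\psi_\tau$. We define both the risk and the empirical risk with $\psi_\tau$:
$$\mathcal E(f)=\int_Z\psi_\tau(f(x)-y)\,d\rho,\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m\psi_\tau(f(x_i)-y_i).$$

Let $K$ be a continuous function on $X\times X$, not necessarily symmetric or positive definite, and put $\kappa=\sup|K|$. For $1\le q\le2$, the data dependent space $H_{K,z}=\operatorname{span}\{K(\cdot,x_i)\}_{i=1}^m$ carries the norm
$$\|f\|_z=\min\Big\{\Big(m^{q-1}\sum_{i=1}^m|\alpha_i|^q\Big)^{1/q}: f=\sum_{i=1}^m\alpha_iK(\cdot,x_i)\Big\}.$$
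The learning scheme outputs any
$$f_{z,\lambda}^{(\varepsilon)}\in\arg\min_{f\in H_{K,z}}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^{(\varepsilon)}(f(x_i)-y_i)+\lambda\|f\|_z^q\Big\}.\tag{1}$$

A framework for analyzing such spaces is given in [15]. For quantile regression, the case $q=2$ was treated in [5] and the case $q=1$ in [6]. Sun, Li and Sun [13] obtained the rate $O(m^{-r/2})$ for all $1\le q\le2$, where $r$ measures the regularity of $f_{\rho,\tau}$. Theirs is the only proof of this theorem known to us. It combines a Bernstein inequality in Hilbert space, a variance bound, two localized sample error estimates drawn from [5], and an iteration that repeatedly shrinks a bound on $\|f_{z,\lambda}^{(\varepsilon)}\|_z$.

The proof below never bounds this norm. After projection onto $[-1,1]$, the sample error on a ball of radius $k$ is $m^{-1/2}$ times a *sublinear* function of $k$. The penalty in (1) therefore absorbs it for all radii at once, even when $q=1$.

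The individual devices are known. Projection yields oracle inequalities without iteration in the work of Steinwart, Hush and Scovel [12]. See also [11] for the pinball loss and [9] for Banach spaces, including a bound with no variance condition. Those results concern a function space fixed in advance. The double sample argument of Vapnik and Chervonenkis [14] was adapted to data dependent classes in [4, 1, 3]. Chaining is due to Kolmogorov and Dudley [2]. A union bound over balls of increasing radius is the method of structural risk minimization, applied to the Lasso in [7]. Our spectral cut-off and sampled comparison function follow [13]. The contribution here is the way these are combined, which reduces the theorem to one elementary inequality.

Section 2 states the assumptions and the theorem. Section 3 bounds the hypothesis error and the sample error, and Section 4 adds the two bounds.

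## 2 Assumptions and Main Result

**Definition 1.** The projection of a function $f$ is $\pi f=\max\{-1,\min\{1,f\}\}$.

**Definition 2** ([11])**.** Let $p\in(0,\infty]$ and $p'\in(1,\infty)$. The measure $\rho$ has a *$\tau$-quantile of $p$-average type $p'$* if the following holds. For almost every $x$ there are a $\tau$-quantile $t^*$ of $\rho(\cdot\mid x)$ and numbers $a_x\in(0,2]$, $b_x>0$ with
$$\min\{\rho((t^*-s,t^*)\mid x),\ \rho((t^*,t^*+s)\mid x)\}\ge b_xs^{p'-1},\qquad 0\le s\le a_x,$$
and $\gamma(x)=b_xa_x^{p'-1}$ satisfies $\gamma^{-1}\in L^p_{\rho_X}$.

The quantile is then unique, so $t^*=f_{\rho,\tau}(x)$. Put $p^*=pp'/(p+1)$, with $p^*=p'$ if $p=\infty$. We use Definition 2 only through the inequality of Steinwart and Christmann [11, Theorem 2.7]: for measurable $f:X\to[-1,1]$,
$$\|f-f_{\rho,\tau}\|_{L^{p^*}_{\rho_X}}^{p'}\le C_\rho\{\mathcal E(f)-\mathcal E(f_{\rho,\tau})\},\qquad C_\rho=2^{p'-1}p'\|\gamma^{-1}\|_{L^p_{\rho_X}}.\tag{2}$$

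For completeness we recall the reason. The Lipschitz function $u\mapsto\int\psi_\tau(u-y)\,d\rho(y\mid x)$ has derivative $\rho((-\infty,u)\mid x)-\tau$ almost everywhere. At distance $s\le2$ from $t^*$, its slope in the direction away from $t^*$ is thus at least $b_x(a_xs/2)^{p'-1}$, because $a_xs/2\le\min\{a_x,s\}$. Integrating in $s$ and then in $x$ gives
$$\int_X\gamma\,|f-f_{\rho,\tau}|^{p'}d\rho_X\le2^{p'-1}p'\{\mathcal E(f)-\mathcal E(f_{\rho,\tau})\},$$
and Hölder's inequality gives (2).

We split the excess risk into a sample error and a hypothesis error,
$$\mathcal S=\sup_{f\in H_{K,z}}\{\mathcal E(\pi f)-\mathcal E_z(\pi f)-\lambda\|f\|_z^q\},\qquad 
\mathcal H=\inf_{f\in H_{K,z}}\{\mathcal E_z(f)+\lambda\|f\|_z^q\}-\mathcal E(f_{\rho,\tau}).$$

**Proposition 1.** *Every solution of (1) satisfies $\mathcal E(\pi f_{z,\lambda}^{(\varepsilon)})-\mathcal E(f_{\rho,\tau})\le\mathcal S+\mathcal H+\varepsilon$.*

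*Proof.* Write $f=f_{z,\lambda}^{(\varepsilon)}$. Since $|y_i|\le1$, we have $\mathcal E_z(\pi f)\le\mathcal E_z(f)$. Hence $\mathcal E(\pi f)\le\mathcal S+\mathcal E_z(f)+\lambda\|f\|_z^q$. By (1) and $\psi_\tau-\varepsilon\le\psi_\tau^{(\varepsilon)}\le\psi_\tau$, the sum of the last two terms exceeds its infimum over $H_{K,z}$ by at most $\varepsilon$. ∎

Let $L_Kg(x)=\int_XK(x,x')g(x')\,d\rho_X(x')$, and write $\|\cdot\|_2$ for the norm of $L^2_{\rho_X}$. The operator $L_{\tilde K}=L_KL_K^*$ on this space is compact and positive. The *approximation condition* is
$$f_{\rho,\tau}=L_{\tilde K}^r\,g_{\rho,\tau}\quad\text{for some }0<r\le1\text{ and }g_{\rho,\tau}\in L^2_{\rho_X}.\tag{3}$$
Throughout, $G=\|g_{\rho,\tau}\|_2$ and $R=m^{(1-r)/2}$.

**Proposition 2.** *Under (3), there is a function $g$, independent of the sample, with $\sup|g|\le\kappa GR$ and $\|L_Kg-f_{\rho,\tau}\|_2\le Gm^{-r/2}$.*

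*Proof.* Let $\nu_k$ be the positive eigenvalues of $L_{\tilde K}$, with orthonormal eigenfunctions $\varphi_k$. By (3), $f_{\rho,\tau}=\sum_k\nu_k^r\beta_k\varphi_k$ with $\sum_k\beta_k^2\le G^2$. The function
$$h=\sum_{\nu_k\ge m^{-1/2}}\nu_k^{r-1}\beta_k\varphi_k$$
satisfies $\|h\|_2\le GR$ and $\|L_{\tilde K}h-f_{\rho,\tau}\|_2\le Gm^{-r/2}$. Take $g=L_K^*h$, which is bounded pointwise by $\kappa\|h\|_2$. ∎

For a class $\mathcal F$ of functions on $X$, let $\mathcal N_2(\mathcal F,s)$ be its $l^2$-empirical covering number. This is the supremum, over $l\ge1$ and $u\in X^l$, of the least number of balls of radius $s$ covering $\{(f(u_i))_{i=1}^l:f\in\mathcal F\}$ in the metric $d_2(a,b)=(\frac1l\sum_i|a_i-b_i|^2)^{1/2}$. Put $B_k(z)=\{f\in H_{K,z}:\|f\|_z\le k\}$. The *capacity condition* is
$$\log\mathcal N_2(B_1(z),s)\le c\,s^{-\mu}\quad\text{for all }s>0,\tag{4}$$
where $0<\mu<2$ and $c=c_{\mu,K}$ do not depend on $m$ or $z$. Smoothness conditions on $K$ that imply (4) can be found in [10, 13].

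**Theorem 1.** *Let $1\le q\le2$, and assume (3) and (4). Take $\lambda=m^{-\frac{(1-q)r+q}{2}}$ and $0\le\varepsilon\le m^{-r/2}$. For every $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\mathcal E(\pi f_{z,\lambda}^{(\varepsilon)})-\mathcal E(f_{\rho,\tau})\le C\sqrt{\log(3/\delta)}\;m^{-r/2},\tag{5}$$
*where $C$ depends only on $q,\kappa,G,c,\mu$. If $\rho$ has a $\tau$-quantile of $p$-average type $p'$, then on the same event*
$$\|\pi f_{z,\lambda}^{(\varepsilon)}-f_{\rho,\tau}\|_{L^{p^*}_{\rho_X}}^{p'}\le C_\rho C\sqrt{\log(3/\delta)}\;m^{-r/2}.\tag{6}$$

This contains Theorem 1 of [13]. That theorem has the same hypotheses and the same $\lambda$, and takes $\varepsilon=m^{-\omega}$ with $\omega$ in an interval $[r/2,\omega_0)$. (The minus sign, used in its proof, is missing from the printed statement.) It bounds the left side of (6) by
$$b_0\Big\{b^{\frac{2\mu}{2+\mu}}+\Big(1+\frac1m\log\frac{20}\delta\Big)^{1/q}\log\frac{20}\delta\Big\}m^{-r/2},$$
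where $b_0$ is independent of $m$ and $\delta$, and $b>0$ comes from the iteration. The expression in braces is at least $\log(20/\delta)\ge\sqrt{\log(3/\delta)}$. So (6) gives that bound with $b_0=C_\rho C$.

The choice of $\lambda$ enters the proof only through the identity
$$\lambda R^q=R/\sqrt m=m^{-r/2}.\tag{7}$$

## 3 Estimates for the Hypothesis Error and the Sample Error

Both estimates use the bounded differences inequality.

**Lemma 1** (McDiarmid [8])**.** *Let $F$ be a measurable function of $m$ independent random variables. Suppose that changing the $i$-th variable changes $F$ by at most $c_i$. Then for $t>0$, with confidence $1-e^{-t}$,*
$$F\le\mathbb EF+\Big(\frac t2\sum_{i=1}^mc_i^2\Big)^{1/2}.$$

In particular, if $\sigma$ is uniform on $\{-1,1\}^m$ and $a\in\mathbb R^m$ has Euclidean norm $|a|$, then
$$\mathbb P\{\langle\sigma,a\rangle>|a|\sqrt{2t}\}\le e^{-t}.\tag{8}$$

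**Proposition 3.** *Assume (3), and take $\lambda$ as in Theorem 1. For $t\ge1$, with confidence $1-e^{-t}$,*
$$\mathcal H\le C_1\sqrt t\;m^{-r/2},\qquad C_1=(\kappa G)^q+G+5\kappa^2G+1.$$

*Proof.* With $g$ from Proposition 2, put
$$\hat f=\frac1m\sum_{j=1}^mg(x_j)K(\cdot,x_j)\in H_{K,z},\qquad M=\kappa^2GR.$$
Each function $g(x_j)K(\cdot,x_j)$ is bounded by $M$. By (7), for every sample,
$$\lambda\|\hat f\|_z^q\le\frac\lambda m\sum_{j=1}^m|g(x_j)|^q\le(\kappa G)^qm^{-r/2}.\tag{9}$$

We apply Lemma 1 to $F(z)=\mathcal E_z(\hat f)$. To bound its mean, write
$$\hat f(x_1)-L_Kg(x_1)=\frac1m\sum_{j=1}^m\xi_j,\qquad \xi_j=g(x_j)K(x_1,x_j)-L_Kg(x_1).$$
Here $|\xi_j|\le2M$. For $i<j$, integrating first in $x_j$ shows that $\mathbb E\xi_i\xi_j=0$. Hence $\mathbb E|\hat f(x_1)-L_Kg(x_1)|\le2M/\sqrt m$. By symmetry, the Lipschitz property of $\psi_\tau$ and Proposition 2,
$$\mathbb EF=\mathbb E\psi_\tau(\hat f(x_1)-y_1)\le\mathcal E(f_{\rho,\tau})+Gm^{-r/2}+2M/\sqrt m.\tag{10}$$

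Replacing $z_i$ changes $\hat f$ uniformly by at most $2M/m$. Each loss term other than the $i$-th therefore changes by at most $2M/m$, while the $i$-th stays in $[0,M+1]$. So $F$ changes by at most $(3M+1)/m$, and with confidence $1-e^{-t}$,
$$F\le\mathbb EF+(3M+1)\sqrt{t/(2m)}.$$
Combine this with (9), (10) and $M/\sqrt m=\kappa^2Gm^{-r/2}$. ∎

The point of the next estimate is that $\|f\|_z$ has coefficient exactly one, however large the constant in (4) may be.

**Proposition 4.** *Assume (4). There is a constant $C_2$, depending only on $c$ and $\mu$, such that for $t\ge1$, with confidence $1-2e^{-t}$,*
$$\sqrt m\,\{\mathcal E(\pi f)-\mathcal E_z(\pi f)\}\le\|f\|_z+C_2\sqrt t\qquad\text{for all }f\in H_{K,z}.\tag{11}$$

*Proof.* **Chaining.** Fix two samples $z,z'\in Z^m$, and define $v(f)\in\mathbb R^m$ by
$$v(f)_i=m^{-1/2}\{\psi_\tau(\pi f(x_i')-y_i')-\psi_\tau(\pi f(x_i)-y_i)\}.$$
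Both losses lie in $[0,2]$, so $|v(f)|\le2$. As a function of the $2m$ values $f(x_i),f(x_i')$, the map $v$ is 2-Lipschitz from $(\mathbb R^{2m},d_2)$ to Euclidean $\mathbb R^m$.

For integers $k,j\ge1$, use (4) to choose $2^{-j-1}$-nets of $B_k(z)=kB_1(z)$ and $B_k(z')$ on these $2m$ points. Let $V_{k,j}$ be the image under $v$ of the sum of the two nets, and let $V_{k,0}=\{0\}$. For all $j\ge0$,
$$\log\#V_{k,j}\le2c(k2^{j+1})^\mu\le8c(k2^j)^\mu,$$
and for each $f\in B_k(z)+B_k(z')$ there is $v^{(j)}\in V_{k,j}$ with $|v(f)-v^{(j)}|\le2^{1-j}$.

Put $t_{k,j}=16c(k2^j)^\mu+k+j+t$. By (8) and a union bound, all $\sigma$ outside a set of probability at most $\sum_{k,j\ge1}e^{-k-j-t}\le e^{-t}$ satisfy
$$\langle\sigma,a-b\rangle\le|a-b|\sqrt{2t_{k,j}}\qquad\text{for all }k,j\ge1,\ a\in V_{k,j},\ b\in V_{k,j-1}.$$
Call such $\sigma$ *good*. Let $f\in B_k(z)+B_k(z')$. Then $v(f)=\sum_{j\ge1}(v^{(j)}-v^{(j-1)})$, and the $j$-th term has norm at most $6\cdot2^{-j}$. For good $\sigma$ it follows that
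$$\langle\sigma,v(f)\rangle\le6\sum_{j\ge1}2^{-j}\sqrt{2t_{k,j}}\le A\big(k^{\mu/2}+\sqrt k+\sqrt t\big)\le k-1+A'\sqrt t,\tag{12}$$
where $A$ and $A'$ depend only on $c$ and $\mu$. The last two steps both use $\mu<2$: the series $\sum_j2^{-j(1-\mu/2)}$ converges, and $A(k^{\mu/2}+\sqrt k)-k$ is bounded above.

**Symmetrization.** Let $z^\sigma$ have $i$-th entry $z_i$ if $\sigma_i=1$, and $z_i'$ otherwise. Given $f\in H_{K,z^\sigma}$, put $k=\lfloor\|f\|_{z^\sigma}\rfloor+1$. Split a minimal representation of $f$ into the terms coming from $z$ and those coming from $z'$. This shows that $f\in B_k(z)+B_k(z')$. So for good $\sigma$, (12) gives
$$\sqrt m\,\{\mathcal E_{z^{-\sigma}}(\pi f)-\mathcal E_{z^\sigma}(\pi f)\}=\langle\sigma,v(f)\rangle\le\|f\|_{z^\sigma}+A'\sqrt t .$$
Now draw $z,z'\sim\rho^m$ and $\sigma$ independently. The pair $(z^\sigma,z^{-\sigma})$ has the same law as $(z,z')$. Therefore
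$$\mathbb P\Big\{\exists f\in H_{K,z}:\ \sqrt m\,\{\mathcal E_{z'}(\pi f)-\mathcal E_z(\pi f)\}>\|f\|_z+A'\sqrt t\Big\}\le e^{-t}.\tag{13}$$

Set $C_2=A'+2$, and let $U$ be the set of $z$ for which (11) fails. Both $U$ and the event in (13) are measurable, since by continuity it suffices to consider rational coefficient vectors. For each $z\in U$, fix an $f$ violating (11). Lemma 1, applied to $-\mathcal E_{z'}(\pi f)$ with $c_i=2/m$, shows that
$$\sqrt m\,\{\mathcal E(\pi f)-\mathcal E_{z'}(\pi f)\}\le2$$
with probability at least $1-e^{-2}>\frac12$ over $z'$. For all such $z'$ the event in (13) occurs. By Fubini's theorem, $\frac12\mathbb P(U)\le e^{-t}$. ∎

## 4 Error Bound and Convergence Rate

*Proof of Theorem 1.* Take $t=\log(3/\delta)>1$. With confidence $1-3e^{-t}=1-\delta$, the conclusions of Propositions 3 and 4 both hold.

Since $s\le1+s^q$ for $s\ge0$, identity (7) gives
$$\frac{\|f\|_z}{\sqrt m}=m^{-r/2}\,\frac{\|f\|_z}{R}\le m^{-r/2}+\lambda\|f\|_z^q\qquad\text{for all }f\in H_{K,z}.$$
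Proposition 4 then yields $\mathcal S\le m^{-r/2}+C_2\sqrt{t/m}$. By Propositions 1 and 3, together with $r\le1$ and $\varepsilon\le m^{-r/2}$,
$$\mathcal E(\pi f_{z,\lambda}^{(\varepsilon)})-\mathcal E(f_{\rho,\tau})\le\mathcal S+\mathcal H+\varepsilon\le(C_1+C_2+2)\sqrt t\;m^{-r/2}.$$
This is (5), and (6) follows from (2). ∎
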